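# The global risk of bandwidth selection by local discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASER estimator of Chatterjee, Goswami and Mukherjee fits a polynomial at each point on the largest window whose local discrepancy is below a threshold. Its known guarantees are pointwise, and summing them over the design loses logarithmic factors. We ask which of these losses are real. We first show that LASER satisfies the oracle inequality of $\ell_0$-penalized regression for every signal, whereas the Goldenshluger–Nemirovski rule does not. On smoothness classes the loss is real, and no choice of threshold removes it adaptively. It disappears if a sub-interval $J$ of a window $I$ is tested at level $\sigma(\sqrt{2\log(|I|/|J|)}+\Lambda)$ with $\Lambda$ a constant. Under Gaussian noise, this pointwise selector attains the exact minimax rate over Hölder, Besov and bounded variation classes, and remains locally adaptive. The constant $2$ can be neither increased nor decreased.

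## 1. Introduction

### 1.1. Nonparametric regression: local and global adaptivity

We observe
$$y_i=\theta_i+\epsilon_i,\qquad \theta_i=f(i/n),\qquad 1\le i\le n,\tag{1.1}$$
with independent centered errors of scale $\sigma$. A *pointwise bandwidth selector* chooses a window around each $i$ separately and fits a polynomial of degree $r$ on it. The standard guarantee for such a method [12, 18] has the form
$$|\hat\theta_i-\theta_i|^2\lesssim\min_h\Big\{b(i,h)^2+\frac{\sigma^2\log n}{h+1}\Big\}.\tag{1.2}$$
Here $b(i,h)$ is the error of best uniform approximation of $\theta$ by a polynomial of degree at most $r$ within distance $h$ of $i$. At a single point the logarithm cannot be avoided [16].

Global risk bounds are usually obtained by summing (1.2), and they fall short in two ways. For a signal with $k$ polynomial pieces, the sum can be as large as $\sigma^2k\log n\,\log(en/k)$, while $\ell_0$-penalized regression attains $\sigma^2k\log n$. For a signal of smoothness $\alpha$, the average is of order $(\log n/n)^{2\alpha/(2\alpha+1)}$, while the minimax rate has no logarithm.

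### 1.2. From bandwidth selection back to $\ell_0$-penalized regression

Chatterjee, Goswami and Mukherjee [6] derived their discrepancy from an optimality condition for the $\ell_0$-penalized problem. They then discarded the global problem and proved a pointwise bound. They also stressed that one threshold serves for intervals of all sizes. This suggests two questions.

*Does LASER retain the global guarantee of the problem it came from? And what does the use of a single threshold cost?*

The answer to the first question is yes. The answer to the second is a logarithm, and removing it requires a threshold that matches the noise maximum at each scale very closely.

### 1.3. Contributions and related work

- **An $\ell_0$ oracle inequality (Theorem 2.1).** Unmodified LASER satisfies the inequality known for penalized least squares [1, 2, 5]. This separates it from the closely related rule of [12], which can lose a further factor $\log n$ (Proposition 2.2).
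- **Exact minimax rates (Theorem 2.4).** A calibrated version, whose tuning does not involve $n$, is minimax without logarithmic loss over inhomogeneous smoothness classes. It keeps (1.2) in mean square and has risk $O(\sigma^2k\log n)$ on piecewise polynomials.
- **Uniqueness of the calibration (Theorem 2.5).** Among thresholds $\sigma(\kappa\sqrt{\log(|I|/|J|)}+\Lambda_n)$, exact adaptation requires $\kappa=\sqrt2$ and bounded $\Lambda_n$.

The pointwise selectors of [12, 15, 18] are known to be minimax on these classes only up to logarithms; see the review in [17]. Exact rates are available from procedures that make a global choice, either of wavelet thresholds [13, 14] or of an entire bandwidth function [17]. Block thresholding [3] is pointwise adaptive and exactly minimax on $B^\alpha_{p,q}$ for $p\ge2$. For $p<2$, its bound carries the factor $(\log n)^{(2/p-1)/(2\alpha+1)}$. We know of no published pointwise bandwidth selector with the guarantee of Theorem 2.1 or of Theorem 2.4(i).

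Several ingredients are borrowed. Choosing the largest window that passes a test on the residuals goes back to Spokoiny [20]. The correction $\sqrt{2\log(|I|/|J|)}$ is due to Dümbgen and Spokoiny [9]. It has been used for segmentation in [10, 19], with risk bounds that are optimal up to logarithms. That a maximum can detect many individually sub-threshold means is familiar from sparse detection [8]. Our contribution is to show that this effect controls the bias of the selected window, at exactly the calibration where its variance is still under control.

### 1.4. Outline

Section 2 defines the estimators and states the results. Section 3 proves them in four stages, with auxiliary facts collected in §3.1. Section 4 discusses limitations.

### 1.5. Notation and conventions

Throughout, $n\ge2$, the degree $r\ge0$ is fixed, and intervals are non-empty integer intervals in $[n]=\{1,\dots,n\}$. For $A\subset[n]$, we write $\|x\|_A^2=\sum_{j\in A}x_j^2$. The space $S_A\subset\mathbb R^n$ consists of vectors that vanish off $A$ and agree on $A$ with a polynomial of degree at most $r$. The orthogonal projection onto $S_A$ is $\Pi_A$.

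The windows are $W(i,h)=\{j\in[n]:|j-i|\le h\}$. Put $N=\lfloor\log_2n\rfloor$ and $W_m(i)=W(i,2^m-1)$. Then $2^m\le|W_m(i)|<2^{m+1}$ for $0\le m\le N$.

We write $k(\eta)$ for the least number of intervals in a partition of $[n]$ on each of which $\eta$ is a polynomial of degree at most $r$. Constants $c,C$ may change between appearances and depend only on $r$ unless stated otherwise.

## 2. Description of the estimators and risk bounds

### 2.1. Formal description of the methods

For intervals $J\subset I$ and $x\in\mathbb R^n$, set
$$Q(x;J,I)=\|\Pi_Jx\|^2+\|\Pi_{I\setminus J}x\|^2-\|\Pi_Ix\|^2,\qquad D_x(J,I)=\|\Pi_J(x-\Pi_Ix)\|.\tag{2.1}$$
As noted in [6], $\sqrt Q$ is the norm of the projection of $x$ onto $H_{J,I}=(S_J\oplus S_{I\setminus J})\cap S_I^\perp$. Replacing $x$ by $x-\Pi_Ix$ leaves $Q$ unchanged, so
$$D_x(J,I)\le\sqrt{Q(x;J,I)}\le\|x-\Pi_Ix\|_I.\tag{2.2}$$

Given a notion of a *good* interval, let $\hat h_i$ be the largest $h\le n-1$ for which $W(i,h)$ is good. Put
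$$\hat W_i=W(i,\hat h_i),\qquad\hat\theta_i=(\Pi_{\hat W_i}y)_i.$$

For **LASER** with threshold $\lambda$, an interval $I$ is good if $T_y(I):=\max_{J\subset I}\sqrt{Q(y;J,I)}\le\lambda$.

For **calibrated LASER**, we fix a function $\gamma:[2,n]\to[0,\infty)$ and call $I$ good if
$$\sqrt{Q(y;J,I)}\le\sigma\,\gamma(|I|/|J|)\quad\text{for all intervals }J\subset I\text{ with }|J|\le|I|/2.\tag{2.3}$$
Singletons are good in both cases.

### 2.2. The role of the calibration in a toy example

This subsection is heuristic and is not used in the proofs. Take $r=0$ and standard Gaussian noise. Let $\theta$ alternate between $\pm s/\sqrt\ell$ on blocks of length $\ell$, and consider a window containing $R$ blocks, with $R$ large.

An argument based on the triangle inequality guarantees rejection only when $s$ exceeds the threshold *plus* the noise maximum. But the normalized block sums are $\pm s+\xi_j$ with independent standard normal $\xi_j$. Their maximum is about $s+\sqrt{2\log R}$. The window is therefore rejected as soon as $s$ exceeds the threshold *minus* the noise maximum.

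So the bias should be governed by the excess $\gamma(R)-\sqrt{2\log R}$. If the excess is substantially negative, pure noise rejects long windows. If it is unbounded, oscillations with unbounded $s$ are smoothed away. A bounded excess is the only remaining possibility.

### 2.3. Global risk bounds

**Theorem 2.1 ($\ell_0$ oracle inequality).** *Suppose $\mathbb E\exp(\epsilon_i^2/\sigma^2)\le2$ for all $i$. There are constants $C_0,C$ such that, for every $\lambda\ge C_0\sigma\sqrt{\log n}$ and every $\theta\in\mathbb R^n$, LASER satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le C\min_{\eta\in\mathbb R^n}\big\{\|\theta-\eta\|^2+\lambda^2k(\eta)\big\}.$$

This does not follow from (1.2). To see this, take $r=0$ and consider the Goldenshluger–Nemirovski rule over all bandwidths. It calls $W(i,h)$ good if the confidence intervals $\bar y_W\pm\lambda|W|^{-1/2}$, for $W=W(i,h')$ and $0\le h'\le h$, have a common point.

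**Proposition 2.2.** *With noise and $\lambda$ as in Theorem 2.1, let $\theta_j=\lambda\mathbf 1\{j\le n/2\}$. For all large $n$, this rule has $\mathbb E\|\hat\theta-\theta\|^2\ge c\lambda^2\log n$.*

We measure smoothness through the local residuals
$$\rho_m(i)=\|\theta-\Pi_{W_m(i)}\theta\|_{W_m(i)}.$$
They are nondecreasing in $m$, and $\rho_0(i)=0$.

**Definition 2.3.** For $\alpha,L>0$ and $0<p\le\infty$, the class $\mathcal B(\alpha,p,L)$ consists of all $\theta$ such that
$$\Big(\frac1n\sum_i\rho_m(i)^p\Big)^{1/p}\le L\,2^{m/2}(2^m/n)^\alpha,\qquad1\le m\le N+1,\tag{2.4}$$
with the usual convention for $p=\infty$.

Up to a constant factor in $L$, these classes contain the samples of the following functions.

- *Hölder functions* of order $\alpha\le r+1$, with $p=\infty$, by Taylor's theorem.
- *Functions with $\mathrm{TV}(f^{(\alpha-1)})\le L$* for an integer $1\le\alpha\le r+1$, with $p=1$. The Taylor error on a window is at most $C(2^m/n)^{\alpha-1}$ times the variation there, and averaging over $i$ gives (2.4).
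- *Besov balls $B^\alpha_{p,\infty}$* with $1/p<\alpha<r+1$. On such a ball, the error of best uniform polynomial approximation on $[x-t,x+t]$ has $L_p(dx)$-norm $O(t^\alpha)$ [21, §3.5].

**Theorem 2.4 (Exact adaptation).** *Suppose the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$. There is $\Lambda_0=\Lambda_0(r)\ge1$ such that, whenever*
$$\Lambda_0\le\gamma(x)-\sqrt{2\log x}\le\Lambda\qquad(2\le x\le n),\tag{2.5}$$
*calibrated LASER has the following properties.*

*(i) For all $\alpha>(1/p-1/2)_+$ and $L>0$,*
$$\sup_{\theta\in\mathcal B(\alpha,p,L)}\frac1n\mathbb E\|\hat\theta-\theta\|^2\le C(r,\alpha,p)\Big\{L^{\frac2{2\alpha+1}}\Big(\frac{\sigma^2\Lambda^2}n\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\sigma^2}n\Big\}.$$

*(ii) For every $\theta$, $\ \mathbb E\|\hat\theta-\theta\|^2\le C\sigma^2(\Lambda^2+\log n)\,k(\theta)$.*

*(iii) For every $\theta$ and $i$,*
$$\mathbb E(\hat\theta_i-\theta_i)^2\le C\min_{0\le h<n}\Big\{b(i,h)^2+\frac{\sigma^2(\Lambda^2+\log n)}{h+1}\Big\}.$$

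For the converse, let $\mathcal R_n(\alpha)$ be the supremum of $n^{-1}\mathbb E\|\hat\theta-\theta\|^2$ over $f$ in the unit Hölder ball of order $\alpha$.

**Theorem 2.5 (Uniqueness of the calibration).** *Suppose the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$. Fix $\kappa\ge0$ and $0<\alpha<\alpha'\le r+1$, and put $\omega=\frac{2\alpha}{2\alpha+1}$ and $\omega'=\frac{2\alpha'}{2\alpha'+1}$. Let $\gamma(x)=\kappa\sqrt{\log x}+\Lambda_n$, where $\Lambda_n\ge\Lambda_0$ is any sequence. There is $c=c(r,\sigma,\kappa,\alpha,\alpha')>0$ such that the following hold for all large $n$.*

*(a) If $\kappa=\sqrt2$, then $\mathcal R_n(\alpha)\ge c\,(\min\{\Lambda_n^2,\log n\}/n)^\omega$.*

*(b) If $\kappa>\sqrt2$, then $\mathcal R_n(\alpha)\ge c\,(\log n/n)^\omega$.*

*(c) If $\kappa<\sqrt2$, then $\mathcal R_n(\alpha)\ge c\,(\log n/n)^\omega$ or $\mathcal R_n(\alpha')\ge n^{-\omega'+c}$. The same holds for LASER with any sequence of thresholds.*

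Some comments on these results follow.

- Together, Theorems 2.4 and 2.5 give a characterization. Within this family, the estimator attains the minimax rates $n^{-\omega}$ and $n^{-\omega'}$ **if and only if $\kappa=\sqrt2$ and $\Lambda_n$ is bounded**. In that case it is minimax on all the classes listed above.
- Part (a) shows that the dependence on $\Lambda$ in Theorem 2.4(i) is sharp for $\Lambda_0\le\Lambda\le\sqrt{\log n}$.
- The minimax risk for piecewise constant signals with $k\ge3$ pieces is of order $\sigma^2k\log(en/k)$ [11]. With $\Lambda$ constant, Theorem 2.4(ii) is thus optimal for $3\le k\le n^{1-\delta}$, for any fixed $\delta>0$.

## 3. Proofs of the main results

By scaling, we take $\sigma=1$. For intervals $J\subset I\subset I'$ and $i\in J$,
$$|(\Pi_Jx-\Pi_Ix)_i|\le C|J|^{-1/2}D_x(J,I),\tag{3.1}$$
$$D_x(J,I)\le D_x(J,I')+D_x(I,I').\tag{3.2}$$
The first follows from Lemma 3.4(a) below, as in [6]. For the second, put $g=x-\Pi_{I'}x$ and note that $\Pi_J(x-\Pi_Ix)=\Pi_Jg-\Pi_J\Pi_Ig$.

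For $0\le m\le N$, let $\zeta_m(i)$ be the maximum of $\|\Pi_{W(i,h)}\epsilon\|$ over $2^m\le h+1<2^{m+1}$. By Lemma 3.5 with $K=W_{m+1}(i)$, it has sub-Gaussian tails, uniformly in $i,m,n$. Hence, for every event $A$,
$$\mathbb E[\zeta_m(i)^2\mathbf 1_A]\le C\,\mathbb P(A)\log(e/\mathbb P(A)).\tag{3.3}$$
For these $h$ we have $|(\Pi_{W(i,h)}\epsilon)_i|\le C2^{-m/2}\zeta_m(i)$. Summing over $m$ gives
$$\mathbb E\max_{d-1\le h<n}(\Pi_{W(i,h)}\epsilon)_i^2\le C/d.\tag{3.4}$$

### Stage 1: Summing the biases

Given a partition of $[n]$ into intervals, called cells, let $d_i-1$ be the distance from $i$ to the nearer endpoint of its cell. The following lemma is deterministic.

**Lemma 3.1.** *Suppose a partition has $k$ cells, and $\|\theta-\Pi_J\theta\|_J\le\mu$ for each cell $J$. Let $V_i=W(i,h_i)$, $i\in[n]$, be any windows such that $D_\theta(X,V_i)\le\mu$ for all intervals $X\subset V_i$. Then*
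$$\sum_i\big((\Pi_{V_i}\theta)_i-\theta_i\big)^2\le Ck\mu^2.$$

*Proof.* Let $\mathcal M$ be the discrete Hardy–Littlewood maximal operator, which is bounded on $\ell_2$. Lemma 3.4(a) gives $|(\Pi_{V_i}x)_i|\le C\mathcal Mx(i)$ for every $x$.

Write $q_i=\Pi_{V_i}\theta$. If an interval $X\subset V_i$ lies within one cell, then
$$\|\theta-q_i\|_X^2=\|\theta-\Pi_X\theta\|_X^2+D_\theta(X,V_i)^2\le2\mu^2.\tag{3.5}$$

Fix a cell $J$ and a polynomial $q$ of degree at most $r$ that agrees with $\Pi_J\theta$ on $J$. Since $\|\theta-q\|_J\le\mu$, it suffices to bound the sum of squares of
$$\Delta_i=q_i(i)-q(i)=(\Pi_{V_i}(\theta-q))_i,\qquad i\in J.$$
By (3.5), $\|q_i-q\|_{J\cap V_i}\le3\mu$, so $\Delta_i^2\le C\mu^2/|J\cap V_i|$. By symmetry, we consider only the left half of $J$, including its midpoint.

The points with $h_i\ge|J|/4$ or $d_i\le r$ contribute at most $C\mu^2$ by this bound. So do the points with $V_i\subset J$, for which $|\Delta_i|\le C\mathcal M[(\theta-q)\mathbf 1_J](i)$.

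For each remaining point, $r<d_i\le h_i<|J|/4$, and $V_i$ leaves $J$ on the left only. In particular $|J\cap V_i|>\max(r,|V_i|/2)$, and Lemma 3.4(b) gives $\|q_i-q\|_{V_i}\le C\mu$. Thus, for intervals $X\subset V_i$,
$$\|\Pi_X(\theta-q)\|\le C\mu,\qquad\text{and}\qquad\|\theta-q\|_X\le C\mu\ \text{ if $X$ lies in one cell.}\tag{3.6}$$

*Grouping the remaining points.* Let $J_i$ be the cell containing the left endpoint of $V_i$. Let $u_i<h_i$ be the number of points strictly between $J_i$ and $J$. The points with $u_i=0$ form one group. For each integer $a\ge0$, those with $2^a\le u_i<2^{a+1}$ form the group $(J,a)$.

In a non-empty group, let $J^*$ be the leftmost of the cells $J_i$, and let $U$ be the possibly empty gap between $J^*$ and $J$. Let $X$ be the longest of the nested sets $V_i\cap J^*$. Every window of the group lies in $X\cup U\cup J$.

The $i$-th row of $\Pi_{V_i}$ is a polynomial on $V_i$ bounded by $C/h_i$. Applying the first part of (3.6) to $U\cap V_i$ gives
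$$|\Delta_i|\le C\mathcal M[(\theta-q)\mathbf 1_{X\cup J}](i)+C\mu|U|^{1/2}/h_i.$$
The first term has $\ell_2$-norm at most $C\mu$ by the second part of (3.6). So does the second term, since $h_i\ge\max(d_i,|U|/2)$ and the $d_i$ are distinct. Each group therefore contributes at most $C\mu^2$.

*Counting the groups.* At most $k$ groups have $u_i=0$. The count of the others resembles the size bound for well-separated pair decompositions [4]. Put
$$F(t)=\sum_{\text{cells }J'}\min(|J'|/t,1)\le k.$$
Each summand is nonincreasing in $t$. The gap of a non-empty group $(J,a)$ is a union of cells of total length in $[2^a,2^{a+1})$. These cells contribute at least $1/2$ to $F(2^a)-F(2^{a+2})$.

For fixed $a$, the gaps belonging to different $J$ are disjoint. Otherwise one gap would contain the other group's cell $J$, whose length exceeds $4\cdot2^a$. Hence the number of non-empty groups $(J,a)$ is at most
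$$2\sum_{a\ge0}\big(F(2^a)-F(2^{a+2})\big)\le4k.\qquad\square$$

*Proof of Theorem 2.1.* Fix $\eta$ and scan each of its pieces from left to right, accumulating $(\theta_j-\eta_j)^2$. When a point brings the sum above $\lambda^2/4$, close the current cell before it, make that point a singleton cell, and restart. This produces
$$k\le k(\eta)+8\|\theta-\eta\|^2/\lambda^2$$
cells, each with $\|\theta-\Pi_J\theta\|_J\le\lambda/2$.

Let $E=\{\max_IT_\epsilon(I)\le\lambda/2\}$. There are at most $n^4$ spaces $H_{J,I}$, each of dimension at most $r+1$. As in [6], a union bound gives $\mathbb P(E^c)\le n^{-2}$ for large $C_0$.

On $E$ we have $T_\theta(\hat W_i)\le3\lambda/2$. By (2.2) and Lemma 3.1, the squared biases sum to at most $Ck\lambda^2$. Also on $E$, every window inside a cell is good, so $\hat h_i\ge d_i-1$. By (3.4), the noise contributes at most $C\sum_i1/d_i\le Ck\log n$ in expectation.

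Finally, taking $J=\{i\}$ in (2.2) shows that $|\hat\theta_i-y_i|\le\lambda$ always. By Cauchy–Schwarz, $E^c$ contributes at most $Cn\lambda^2\,\mathbb P(E^c)^{1/2}\le C\lambda^2$. $\square$

*Proof of Proposition 2.2.* For large $C_0$, with probability at least $1/2$ we have $|\bar\epsilon_W|\le\frac\lambda2|W|^{-1/2}$ for all intervals $W$. Let $i=\lfloor n/2\rfloor+d$ with $4\le d\le n/8$.

For $h\le n/4$, the mean of $\theta$ on $W(i,h)$ is $\lambda(h-d+1)_+/(2h+1)$. This is at most $\frac\lambda2(2h+1)^{-1/2}$ for $h\le h_0:=d-1+\lfloor\sqrt d/2\rfloor$. On the above event, all the corresponding confidence intervals contain $0$, so $\hat h_i\ge h_0$.

For every $h\ge h_0$, the mean of $\theta$ on $W(i,h)$ is at least $c\lambda/\sqrt d$, whereas $\theta_i=0$. The squared biases at these points thus sum to at least $c\lambda^2\log n$. By (3.4), the squared noise terms on this event sum to at most $C\log n$ in expectation. Since $\lambda\to\infty$, the claim follows. $\square$

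### Stage 2: Bounding the variance at the critical calibration

From now on the noise is Gaussian. A window may now be rejected by noise with constant probability, so a union bound over windows is not available. However, the rule takes the *largest* good window, and a small bandwidth requires a whole run of rejections. We need a run of length $t$ to have probability slightly below $2^{-t}$.

Fix $i$ and write $W_k=W_k(i)$. For $1\le k\le N$, let $B_k$ be the event that some interval $J\subset W_k$ with $|J|\le|W_k|/2$ satisfies
$$\sqrt{Q(\epsilon;J,W_k)}>\sqrt{2\log(|W_k|/|J|)}+\Lambda_0-1.$$
Put $\phi(t)=2^{-t}(t+1)^{-4}$.

**Lemma 3.2.** *If $\Lambda_0$ is large enough, then $\mathbb P(B_{j+1}\cap\dots\cap B_k)\le\phi(k-j)$ for $0\le j<k\le N$.*

*Proof.* Let $z=(\Lambda_0-1)/2$. Let $P_m$ project onto the vectors supported on $W_m$ and orthogonal to $S_{W_m}$. These subspaces increase with $m$, and $P_0=0$. The events $B_1,\dots,B_m$ depend only on $P_m\epsilon$.

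We claim that, for any $\tau>0$ and all large $z$, there are events $A_{k,m}$ depending only on $(1-P_m)\epsilon$ such that
$$B_k\subset\bigcup_{0\le m<k}A_{k,m},\qquad\mathbb P(A_{k,m})\le C\tau\,\phi(k-m).\tag{3.7}$$

Grant this for the moment. Fix $j$, let $\psi_k$ be the probability in the lemma, and set $\psi_m=1$ for $m\le j$. Independence gives
$$\psi_k\le C\tau\sum_{m<k}\phi(k-m)\psi_m.$$
Moreover, $\sum_{0<t<T}\phi(t)\phi(T-t)+\sum_{t\ge T}\phi(t)\le C\phi(T)$. The lemma follows by induction on $k$ once $\tau$ is small.

*Construction of the events.* On $B_k$ there are $J$ and a unit vector $v\in H_{J,W_k}$ with $\langle\epsilon,v\rangle>\sqrt{2\log(|W_k|/|J|)}+2z$. Let $a=a(J)$ be the least index with $J\subset W_a$, and put $a'=(a-2)_+<k$. Fix $c_0>0$ with $c_0\sum_{t\ge1}2^{-t/4}\le1$. Let $m$ be the least index in $[0,a')$ such that
$$\langle\epsilon,(P_{m+1}-P_m)v\rangle>c_0z\,2^{-(a-m)/4},\tag{3.8}$$
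and let $m=a'$ if there is none. Then $\langle\epsilon,P_mv\rangle\le z$, so
$$\langle\epsilon,(1-P_m)v\rangle>\sqrt{2\log(|W_k|/|J|)}+z.\tag{3.9}$$

For $m\le a'$, let $A_{k,m,a}$ be the event that some pair $(J,v)$ with $a(J)=a$ satisfies (3.9), and also (3.8) if $m<a'$. Here $|J|\le|W_k|/2$ and $v$ ranges over all unit vectors of $H_{J,W_k}$. Put $A_{k,m}=\bigcup_aA_{k,m,a}$. These events cover $B_k$, and $A_{k,m}$ depends only on $(1-P_m)\epsilon$.

*Probability of (3.9).* Write $s=k-a$ and $d=a-m$. For $0\le l\le a$, there are at most $C2^{a-l}$ intervals $K$ of length at most $2^{l+2}$ such that every $J\subset W_a$ with $2^l\le|J|<2^{l+1}$ lies in one of them. By Lemma 3.4(c), $v=(1-\Pi_{W_k})w$ with $w\in S_J$ and $\|w\|\le C$. So Lemma 3.5(b) applies, for each $K$, to the vectors $(1-P_m)v$.

Put $t=k-l$ and $u_t=\sqrt{2\log\max(2,2^{t-1})}\asymp\sqrt{t+1}$. Since $2^{a-l}e^{-u_t^2/2}\le2\cdot2^{-s}$, we get
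$$\mathbb P(A_{k,m,a})\le C2^{-s}\sum_{t\ge s}(u_t+z)^Ce^{-zu_t-z^2/2}\le\tau\,2^{-s}(s+1)^{-16}\tag{3.10}$$
for large $z$, uniformly in $s$.

*Probability of (3.8).* Suppose $d>2$, so that $m<a'$. We have $P_{m+1}v=P_{m+1}w$, which vanishes unless $J$ meets $W_{m+1}\subset W_{a-2}$. In that case $|J|\ge2^{a-2}$, because $J\not\subset W_{a-1}$. Only boundedly many intervals $K$ are then involved, and Lemma 3.4(a) gives
$$\|(P_{m+1}-P_m)v\|\le\|w\|_{W_{m+1}}\le C2^{-d/2}.$$
By Lemma 3.5(c), for large $z$,
$$\mathbb P(A_{k,m,a})\le\exp(-cz^22^{d/2}).\tag{3.11}$$

Use (3.10) if $2^{d/2}\le2(s+1)$, which includes $d\le2$, and use (3.11) otherwise. In both cases, for large $z$,
$$\mathbb P(A_{k,m,a})\le C\tau\,2^{-s}(s+1)^{-4}2^{-6d}\le C\tau\,2^{-d}\phi(s+d).$$
Since $s+d=k-m$, summing over $a$ proves (3.7). $\square$

Now assume (2.5). Put $\hat m_i=\lfloor\log_2(\hat h_i+1)\rfloor$, and let $m_i^*$ be the largest $m\le N$ with $\rho_m(i)\le1$. If $k\le m_i^*$ and $W_k$ is not good, then $B_k$ occurs, by (2.2). Hence $\mathbb P(\hat m_i=j)\le\phi(m_i^*-j)$ for $j<m_i^*$. By (3.3),
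$$\mathbb E\big[2^{-\hat m_i}\zeta_{\hat m_i}(i)^2\big]\le C2^{-m_i^*}\Big(1+\sum_{t\ge1}2^t\phi(t)(t+1)\Big)\le C2^{-m_i^*}.\tag{3.12}$$

### Stage 3: Bounding the bias with the help of the noise

For $1\le m\le N$, put $\beta_m(i)=D_\theta(W_{m-1}(i),W_m(i))\le\rho_m(i)$. The next result takes the place of the upper half of the bandwidth selection equation in [6]. It holds on average over locations and contains no $\log n$.

**Proposition 3.3.** *There is a constant $C_1\ge1$ such that, under (2.5), for every $\theta$, every $1\le m\le N$ and every $s\ge C_1\Lambda$,*
$$\frac1n\sum_i\mathbb P\big(\beta_m(i)>s,\ \hat m_i\ge m\big)\le e^{-cs^2}.$$

*Proof.* First, every good interval $I$ satisfies
$$D_y(J,I)\le\sqrt{2\log(|I|/|J|)}+C\Lambda\quad\text{for all intervals }J\subset I.\tag{3.13}$$
This is immediate if $|I|=1$ or $|J|\le|I|/2$. Otherwise, split $J$ into at most three intervals $J'$ of lengths between $|I|/10$ and $|I|/2$, and use $D_y(J,I)^2\le\sum_{J'}D_y(J',I)^2$.

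Let $G=\{i:\beta_m(i)>s\}$, a deterministic set. For $k\ge0$, put
$$\delta=s/8,\qquad u_k=\max\big(\delta,\sqrt{2k\log2}\big),\qquad\pi_k=e^{-\delta u_k/8}.$$
For large $C_1$ we have $\sum_k\pi_k\le Ce^{-\delta^2/16}$. We bound the contribution of $\{\hat m_i=m+k\}$ for each $0\le k\le N-m$.

*Isolated points.* For $k\ge1$, call $i\in G$ *$k$-isolated* if $|G\cap W_{m+k-1}(i)|<\pi_k2^{m+k}$. No point is $0$-isolated. Cut $[n]$ into blocks of length $2^{m+k-1}$, the last possibly shorter. A block containing a $k$-isolated point has fewer than $\pi_k2^{m+k}$ points of $G$. So at most $4\pi_kn$ points are $k$-isolated.

*The other points.* Let $i\in G$ not be $k$-isolated, and put $W=W_{m+k}(i)$. There are $R\ge\max(1,\pi_k2^{k-1})$ points $j\in G$ whose windows $W_m(j)$ are disjoint and contained in $W$. For $k=0$, take $j=i$. For $k\ge1$, choose points of $G\cap W_{m+k-1}(i)$ from left to right at mutual distance at least $2^{m+1}$.

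By (3.2), for each such $j$ one of $W_{m-1}(j)$ and $W_m(j)$, say $J_j$, has $D_\theta(J_j,W)>4\delta$. Choose a deterministic unit vector $v_j\in S_{J_j}$ with $\langle v_j,\theta-\Pi_W\theta\rangle>4\delta$. The variables $\xi_j=\langle v_j,\epsilon\rangle$ are independent standard normals. Lemma 3.4(a) gives
$$D_y(J_j,W)\ge4\delta+\xi_j-C2^{-k/2}\|\Pi_W\epsilon\|.$$
The subtracted term exceeds $\delta$ with probability at most $Ce^{-c\delta^22^k}$.

On $\{\hat m_i=m+k\}$, the good window $\hat W_i$ contains $W$ and has at most $4|W|$ points. By (3.2) and (3.13),
$$D_y(J_j,W)\le\sqrt{2k\log2}+C\Lambda\le u_k+\delta$$
for large $C_1$. Consequently,
$$\mathbb P(\hat m_i=m+k)\le\mathbb P\big(\max_j\xi_j\le u_k-2\delta\big)+Ce^{-c\delta^22^k}.$$

If $u_k=\delta$, the first term is at most $e^{-\delta^2/2}\le\pi_k$. Otherwise $e^{-u_k^2/2}=2^{-k}$ and $u_k>\delta$, so the Gaussian tail lower bound gives
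$$R\,\mathbb P(\xi_j>u_k-\delta)\ge c\,\pi_k2^k\,u_k^{-1}e^{-(u_k-\delta)^2/2}\ge c\,u_k^{-1}e^{3\delta u_k/8}\ge\delta u_k/8$$
for large $\delta$. By independence, the first term is again at most $\pi_k$.

The average in the proposition is therefore at most $\sum_k(5\pi_k+Ce^{-c\delta^22^k})\le e^{-cs^2}$. $\square$

*Proof of Theorem 2.4.* (i) Telescope the bias along the chain $\{i\}=W_0(i)\subset\dots\subset W_{\hat m_i}(i)\subset\hat W_i$, using (3.1). For the last step, (2.2) and (3.13) give
$$D_\theta(W_{\hat m_i}(i),\hat W_i)\le\min\big\{\rho_{\hat m_i+1}(i),\ C\Lambda+2\zeta_{\hat m_i}(i)\big\}.$$
It follows that
$$\begin{aligned}|\hat\theta_i-\theta_i|\le{}&C2^{-\hat m_i/2}\zeta_{\hat m_i}(i)+C\sum_{m=1}^{N+1}2^{-m/2}\min\{\rho_m(i),\Lambda\}\\&+C\sum_{m=1}^N2^{-m/2}\beta_m(i)\,\mathbf 1\{\beta_m(i)>C_1\Lambda,\ \hat m_i\ge m\}.\end{aligned}\tag{3.14}$$

Put $x_m=\frac1n\sum_i\min\{\rho_m(i)^2/\Lambda^2,1\}$. At most a fraction $\Lambda^2x_m$ of the points have $\rho_m(i)>1$. By (3.12), the mean square of the first term of (3.14), averaged over $i$, is at most $C/n+C\Lambda^2\sum_m2^{-m}x_m$.

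For $s\ge C_1\Lambda$, the average in Proposition 3.3 is at most $\min(x_m,e^{-cs^2})$, because $\beta_m\le\rho_m$. Integrating this tail gives
$$\frac1n\sum_i\mathbb E\big[\beta_m(i)^2\,\mathbf 1\{\beta_m(i)>C_1\Lambda,\ \hat m_i\ge m\}\big]\le C\Lambda^2x_m\log(e/x_m).$$
Minkowski's inequality in (3.14) now yields, for every $\theta$,
$$\Big(\frac1n\mathbb E\|\hat\theta-\theta\|^2\Big)^{1/2}\le\frac C{\sqrt n}+C\Lambda\sum_{m=1}^{N+1}\big(2^{-m}x_m\log(e/x_m)\big)^{1/2}.\tag{3.15}$$

Let $\theta\in\mathcal B(\alpha,p,L)$. Replacing $p$ by $\min(p,2)$, we may assume $p\le2$, and then $\nu:=p(\alpha+\frac12)>1$. Since $\min(t^2,1)\le t^p$, (2.4) gives
$$x_m\le\min\{1,(2^m/h_*)^\nu\},\qquad h_*=(\Lambda n^\alpha/L)^{2/(2\alpha+1)}.$$
The resulting bounds on the terms of (3.15) decay geometrically on both sides of $2^m=h_*$. Their sum is at most $C(\alpha,p)h_*^{-1/2}$. As $\Lambda^2/h_*=L^{2/(2\alpha+1)}(\Lambda^2/n)^{2\alpha/(2\alpha+1)}$, this proves (i).

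(ii) By (3.13), for every $i$ and every interval $J\subset\hat W_i$,
$$D_\theta(J,\hat W_i)\le\hat\mu:=\sqrt{2\log n}+C\Lambda+2\max_I\|\Pi_I\epsilon\|.$$
A union bound gives $\mathbb E\hat\mu^2\le C(\Lambda^2+\log n)$. Apply Lemma 3.1 pathwise, with $\mu=\hat\mu$ and the pieces of $\theta$ as cells. This bounds the squared biases by $Ck(\theta)\hat\mu^2$. Since $2^{-m_i^*}\le2/d_i$, (3.12) bounds the noise contribution by $Ck(\theta)\log n$.

(iii) Fix $h$. If $\hat h_i\le h$, the bias is at most $Cb(i,h)$ by Lemma 3.4(a). Otherwise, (3.1) bounds it by $Cb(i,h)+C\hat\mu/\sqrt{h+1}$.

In view of (3.12), it remains to check that $2^{-m_i^*}\le C\{b(i,h)^2+1/(h+1)\}$. This is clear if $h+1<2^{m_i^*+1}$. Otherwise $m_i^*<N$, and
$$1<\rho_{m_i^*+1}(i)^2\le2^{m_i^*+2}\,b(i,h)^2.\qquad\square$$

### Stage 4: The other calibrations

*Proof of Theorem 2.5.* Constants may now depend on all the fixed parameters. Choose $\omega<\omega_1<\omega_2<\omega_3<\omega'$. For LASER, read $\kappa=0$ and $\Lambda_n=\lambda_n$ below.

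*Undersmoothing.* Suppose $\kappa<\sqrt2$ and $\Lambda_n\le(\sqrt2-\kappa)\sqrt{\omega_2\log n}$. Take $\theta=0$. Testing singletons shows that a good interval with $|I|\ge n^{\omega_3}$ must satisfy
$$\max_{j\in I}|\epsilon_j-(\Pi_I\epsilon)_j|\le(\sqrt2-c)\sqrt{\log|I|}.$$
With probability tending to one, $\|\Pi_I\epsilon\|_\infty\le1$ for all intervals this long. For each of them,
$$\mathbb P\Big(\max_{j\in I}|\epsilon_j|\le(\sqrt2-c)\sqrt{\log|I|}+1\Big)\le\exp(-n^{c'}).$$
So with probability tending to one, every $\hat h_i$ is at most $H=\lceil n^{\omega_3}\rceil$.

On this event, $\hat\theta_i$ equals the estimator $\tilde\theta_i$ that searches only over $h\le H$. The latter depends only on the data in $W=W(i,H)$ and is equivariant under adding a constant. Hence $\tilde\theta_i$ is the sum of $\bar\epsilon_W$ and an independent variable. This gives $\mathbb P(|\tilde\theta_i|\le\frac12|W|^{-1/2})\le(2\pi)^{-1/2}$, and therefore $\mathcal R_n(\alpha')\ge cn^{-\omega_3}$. The second alternative in (c) follows.

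*Oversmoothing.* In all remaining cases, put $t=\min(\Lambda_n,\sqrt{\log n})$ if $\kappa=\sqrt2$, and $t=\sqrt{\log n}$ otherwise. For a small constant $\tau>0$, let
$$\theta_j=A\sin(j/\ell),\qquad\ell=(tn^\alpha)^{2/(2\alpha+1)},\qquad A=\tau t/\sqrt\ell=\tau(\ell/n)^\alpha.$$
This signal comes from the Hölder ball of order $\alpha$, and $A^2=\tau^2(t^2/n)^\omega$. Its partial sums are at most $CA\ell$ in absolute value. Summation by parts and Lemma 3.4(a) give
$$\|\Pi_J\theta\|\le CA\min\big(|J|^{1/2},\,\ell|J|^{-1/2}\big)\le C\tau t\min\big(1,\sqrt{\ell/|J|}\big).\tag{3.16}$$
By Lemma 3.4(c), the last bound also holds for $\sqrt{Q(\theta;J,I)}$ when $|J|\le|I|/2$.

Fix $i$, and take $W=W_m(i)$ with $n^{\omega_1}/4<2^m\le n^{\omega_1}/2$. By Lemma 3.2, $\mathbb P(B_m)\le1/32$. Outside $B_m$, condition (2.3) holds for $W$ provided that, for all $J\subset W$ with $x=|W|/|J|\ge2$,
$$\sqrt{Q(\theta;J,W)}\le\gamma(x)-\sqrt{2\log x}-\Lambda_0+1.\tag{3.17}$$
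We verify (3.17) for small $\tau$ and large $n$.

- If $\kappa=\sqrt2$, the right side is $\Lambda_n-\Lambda_0+1\ge t/\Lambda_0$.
- If $\kappa>\sqrt2$, it is at least $c\sqrt{\log n}$ when $|J|\le n^{(\omega+\omega_1)/2}$. For longer $J$ it is at least $1$, while the left side tends to zero.
- If $\kappa<\sqrt2$, then $\Lambda_n>(\sqrt2-\kappa)\sqrt{\omega_2\log n}$ and $x\le n^{\omega_1}$. The right side is again at least $c\sqrt{\log n}$.

For LASER we must also check $|J|>|W|/2$. Then $Q(y;J,W)$ is at most the sum of $\|\Pi_{J'}y\|^2$ over $J'=J$ and the components of $W\setminus J$. Each such $J'$ is longer than $|W|/2$ or shares an endpoint with $W$. Thus $O(\log n)$ of the sets in Lemma 3.5 cover all cases, and the maximum of $\|\Pi_{J'}\epsilon\|$ is $O_{\mathbb P}(\sqrt{\log\log n})$. Together with (3.16), this shows that these tests pass with probability tending to one.

In every case, $W$ is good with probability at least $3/4$ for large $n$. On that event, (3.16) gives
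$$|\hat\theta_i|\le Ct\,2^{-m/2}+\max_{h+1\ge2^m}|(\Pi_{W(i,h)}\epsilon)_i|.$$
By (3.4) and $\omega_1>\omega$, the right side is $o_{\mathbb P}(A)$, uniformly in $i$. A fixed fraction of the points have $|\theta_i|\ge A/2$. Hence $\mathcal R_n(\alpha)\ge cA^2$. $\square$

### 3.1. Some facts about polynomials and suprema

The following facts are standard in nature. The sup-norm bound in Lemma 3.4(a) also appears in [6].

**Lemma 3.4.** *Let $J\subset I$ be intervals.*

*(a) For $q\in S_I$, both $\|q\|_\infty$ and the total variation of $q$ on $I$ are at most $C|I|^{-1/2}\|q\|$. The entries of $\Pi_I$ are bounded by $C/|I|$.*

*(b) If $|J|\ge|I|/4$, every element of $S_J$ is the restriction of some $q\in S_I$ with $\|q\|\le C\|q\|_J$. The extension is unique if $|J|>r$.*

*(c) If $|J|\le|I|/2$, every unit vector $v\in H_{J,I}$ equals $(1-\Pi_I)w$ for some $w\in S_J$ with $\|w\|\le C$.*

*Proof.* Map $I$ affinely onto a grid spanning $[0,1]$, and let $q$ be a polynomial of degree at most $r$ with supremum norm $1$ on $[0,1]$. By compactness, $q$ has bounded derivative, and $\int q^2\ge c$ over every sub-interval of length at least $1/5$. Comparing sums with integrals gives $\|q\|_J^2\ge c|I|$ whenever $|J|\ge|I|/4$ and $|I|\ge C$. This proves (b) and the first assertion of (a) for large $|I|$. The bound on the entries follows by expanding $\Pi_I$ in an orthonormal basis.

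For (c), take $q\in S_I$ agreeing with $v$ on $I\setminus J$, and put $w=v-q$. Then $w\in S_J$ and $v=(1-\Pi_I)w$. The set $I\setminus J$ contains an interval of length at least $|I|/4$, so (b) gives $\|q\|\le C$ for large $|I|$.

For bounded $|I|$ there are finitely many configurations up to translation, and the claims follow by finite-dimensional linear algebra. $\square$

**Lemma 3.5.** *For an interval $K$, let $U(K)$ be the union of the unit balls of $S_J$ over intervals $J\subset K$ with $|J|\ge|K|/4$. Let $V$ be a subset of the unit ball contained in the image of $U(K)$ under a linear map of norm at most $C$, or a union of boundedly many such sets. Put $Z=\sup_{v\in V}\langle\epsilon,v\rangle$, with $\sigma=1$.*

*(a) For independent centered sub-Gaussian noise, $\mathbb P(Z>u)\le Ce^{-cu^2}$ for $u\ge0$.*

*(b) For Gaussian noise, $\mathbb P(Z>u)\le Cu^Ce^{-u^2/2}$ for $u\ge1$.*

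*(c) For Gaussian noise, if $\|v\|\le\varrho\le1$ on $V$, then $\mathbb P\big(Z>C\varrho\sqrt{\log(e/\varrho)}+\varrho u\big)\le e^{-u^2/2}$ for $u\ge0$.*

*Proof.* By Lemma 3.4, every element of $U(K)$ is $q\mathbf 1_J$ with $q\in S_K$, $\|q\|\le C$ and $\|q\|_\infty\le C|K|^{-1/2}$. For $0<\delta<1$, round $q$ to a $\delta$-net and the endpoints of $J$ to a grid of mesh $\lceil\delta^2|K|\rceil$. The error is at most $C\delta$. Hence $V$ has $\delta$-covering number at most $(C/\delta)^C$.

Part (a) is now the tail form of Dudley's entropy bound. Part (c) follows from Dudley's bound on $\mathbb EZ$ and the Gaussian concentration inequality $\mathbb P(Z>\mathbb EZ+\varrho u)\le e^{-u^2/2}$; see [7].

For (b), split $V$ into at most $Cu^C$ pieces of diameter at most $u^{-2}$. By Dudley's bound, the expected supremum on each piece is at most $Cu^{-2}\sqrt{\log(eu)}\le C/u$. Concentration bounds the probability for each piece by $\exp(-(u-C/u)_+^2/2)\le Ce^{-u^2/2}$. $\square$

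## 4. Concluding remarks

**The noise distribution.** Theorem 2.1 needs only sub-Gaussian errors. Theorem 2.4 uses Gaussianity, both for independence in Stage 2 and for the tail lower bound in Stage 3. Its proof uses $\gamma$ only through (2.5), pathwise, so $\gamma$ may depend on the data. In particular, with some slack in (2.5), the value used for $\sigma$ may be in error by a factor $1+O((\log n)^{-1/2})$.

**What is not proved.** The bounds for calibrated LASER are in mean square. We do not claim for it the uniform high-probability bound of [6]. Theorem 2.4(ii) covers exact piecewise polynomials, and we do not know whether the full inequality of Theorem 2.1 persists when $\Lambda$ is constant. The constant $\Lambda_0$ has not been optimized, and we report no simulations.
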